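# What Ellipsoidal Clipping Leaves of Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The private adaptive methods PASAN and PAGAN replace each gradient by its Euclidean projection onto an ellipsoid. We ask which vector fields the averaged projections can form. In regression, clipping to a ball always gives the gradient of a convex function. No other ellipsoid has this property. Along a subspace, every non-affine convex loss produces *all* continuous vector fields, up to scale and arbitrarily small error, if and only if the subspace contains no principal axis of the ellipsoid. We also find the exact criterion for least squares. As a result, when the axes have distinct lengths, PASAN and PAGAN run on absolute or least-squares regression in $\mathbb R^d$ can follow any flow with a trapping region in dimension $d-1$, for all time. For general convex losses on the whole domain, exactly one constraint holds for all ellipsoids: the divergence of the field is nonnegative.

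## 1 Introduction

Private gradient methods limit the influence of each record by clipping its gradient before adding noise [ACG+16]. When coordinates have different scales, a ball is a poor clipping region. Asi, Duchi, Fallah, Javidbakht and Talwar [ADF+21] therefore project each gradient onto an ellipsoid and shape the noise to match. Their algorithms, PASAN and PAGAN, are nearly minimax optimal over the ball and the box. The analysis treats the projection as a bias and takes the ellipsoid large enough to make that bias small. In experiments, however, the size of the ellipsoid is tuned, and clipping may remain active throughout training. What problem are the algorithms solving then?

For a ball and a generalized linear model, the answer is known: they minimize a Huberized convex loss [SSTT21]. Euclidean projection onto an ellipsoid also changes the direction of a gradient, and we show that this can remove all structure, even if the ellipsoid is nearly round. Theorem 1 identifies the subspaces along which every regression loss produces arbitrary fields. Theorem 2 identifies those along which some loss does. For a generic ellipsoid, almost every hyperplane qualifies. Theorem 3 carries these results over to the algorithms themselves, with their mini-batches, noise and adaptive stepsizes. Theorem 4 treats general convex losses in full dimension, where only the divergence of the field matters. It includes ordinary norm clipping.

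These results concern a fixed ellipsoid with active clipping, so they do not conflict with the risk bounds of [ADF+21]. They are qualitative: we do not bound the number of records or the factor by which a simulated flow is slowed.

### 1.1 Related Work

The closest work is by Song, Steinke, Thakkar and Thakurta [SSTT21]. Besides the positive result above, they show that the clipped gradients of softmax regression need not form a gradient field. Chen, Wu and Hong [CWH20] and Koloskova, Hendrikx and Stich [KHS23] quantify the bias of norm clipping. These papers give examples and error bounds. We characterize the fields that occur, and we do so for scalar regression, the case that norm clipping leaves intact. AdaCliP [PSY+19] also uses an ellipsoid, but it rescales centered gradients instead of projecting them.

Our statements are modeled on the Sonnenschein–Mantel–Debreu theorem, by which aggregate demand inherits almost nothing from individual optimization [Deb74]. Arbitrary dynamics also occur in competing species [Sma76] and in matrix games [AFP21]. Placing the dynamics on an attracting hyperplane is Smale's idea.

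The proofs adapt several classical tools. The separation and smoothing arguments come from neural network approximation [Cyb89, LLPS93], though here the weights must be positive and one vector determines both the input and the output direction of each ridge function. The equivalence between spanning and avoiding eigenvectors is the Hautus test [Hau69]. We also use the decomposition of divergence-free fields into shears [And90] and the ODE method of stochastic approximation [Ben99].

## 2 Preliminaries and notation

For $A\succ0$, let $\|g\|_A=\sqrt{g^\top Ag}$, let $E_A=\{g:\|g\|_A\le1\}$, and let $\pi_A$ be the Euclidean projection onto $E_A$. The optimality conditions give

$$\pi_A(g)=D_\lambda g,\qquad D_\lambda=(I+\lambda A)^{-1},\tag{1}$$

where $\lambda=0$ if $g\in E_A$, and otherwise $\lambda>0$ solves $\|D_\lambda g\|_A=1$. More generally, a *clipping rule* is a bounded, continuous, odd map $\pi:\mathbb R^d\to\mathbb R^d$. Unless stated otherwise, $\pi=\pi_A$.

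A *loss* is a convex, non-affine function $\ell:\mathbb R\to\mathbb R$, and $\ell'$ denotes the average of its one-sided derivatives. A record $(a,b)\in\mathbb R^d\times\mathbb R$ has objective $\ell(\langle a,x\rangle-b)$. The *clipped field* of a dataset $S=((a_i,b_i))_{i\le n}$ is

$$V_S(x)=\frac1n\sum_{i=1}^n\pi\big(\ell'(\langle a_i,x\rangle-b_i)\,a_i\big).$$

Multiplying a field by a positive constant only changes the speed of its flow, which suggests the following definitions.

**Definition 1.** Let $\mathcal Y\subset\mathbb R^d$ be compact. A continuous field $u:\mathcal Y\to\mathbb R^d$ is *attainable* if for every $\eta>0$ there are a dataset $S$ and $c>0$ with $\sup_{\mathcal Y}\|cV_S-u\|\le\eta$.

Since records can be repeated, the attainable fields form a closed convex cone.

**Definition 2.** A loss is *universal along* a subspace $N$ if, on every compact subset of every translate of $N$, every continuous $\mathbb R^d$-valued field is attainable.

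Translations can be absorbed into the labels $b_i$, so it suffices to consider $N$ itself.

**Notation.** The norm $\|\cdot\|$ is the Euclidean or operator norm. The distinct eigenvalues of $A$ are $\omega_1<\omega_2<\cdots$, with eigenprojections $Q_i$ and multiplicities $d_i$. An *axis* is a line spanned by an eigenvector of $A$. Its length is $\omega_i^{-1/2}$, so the *longest* axes belong to $\omega_1$. We write $P$ and $P^\perp$ for the orthogonal projections onto $N$ and $N^\perp$.

## 3 Clipped Fields of Regression Problems

One record is enough to show the effect of turning a gradient.

**Example 1.** Let $A=\operatorname{diag}(1,4)$ and $a=(2.4,2.7)$. Then (1) holds with $\lambda=2$, and $\pi_A(a)=(0.8,0.3)$. On the segment from $(1,0)$ to $(0,1)$, the objective $|\langle a,x\rangle|$ is smallest at $(1,0)$. Descent along the clipped gradient leads to $(0,1)$, the maximizer.

The next result says that enough turning gives universality, whatever the clipping rule. The proofs for this section are in Appendix B.

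**Proposition 1.** *Let $\pi$ be any clipping rule and $\ell$ any loss.*

1. *If $\pi(N^\perp)$ spans $\mathbb R^d$, then $\ell$ is universal along $N$.*
2. *If every clipped field is monotone, meaning $\langle V_S(x)-V_S(y),x-y\rangle\ge0$ for all $x,y$, then $\pi(g)$ is a multiple of $g$ for every $g$.*

Part 1 applies, for example, to coordinatewise clipping and the hyperplane orthogonal to $\nu=(1,2,\dots,d)$. The curve $t\mapsto\pi(t\nu)$ has slopes $(1,\dots,j,0,\dots,0)$, which span $\mathbb R^d$.

Part 2 says that only rescaling can keep regression convex. The rule $g\mapsto g/\max\{1,\|g\|_A\}$ does so, because it truncates $\ell'$ at $\pm1/\|a\|_A$, as in [SSTT21]. This rule also maps into $E_A$, so it has the same privacy guarantee as $\pi_A$.

### 3.1 Universality for every loss

For the projection $\pi_A$, the spanning condition has a geometric form, and it is sharp.

**Theorem 1.** *For every $A\succ0$ and every subspace $N$, the following are equivalent.*

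- *(a) $N$ contains no axis of $E_A$.*
- *(b) Every loss is universal along $N$.*
- *(c) The absolute loss is universal along $N$.*

The mechanism is easiest to see for the absolute loss. Take $\xi\in N$, $\nu\in N^\perp$ and a small $s>0$. On $N$, the record $(s\xi+\nu,sb)$ has the field

$$\operatorname{sign}(\langle\xi,x\rangle-b)\,\pi_A(s\xi+\nu)\approx\operatorname{sign}(\langle\xi,x\rangle-b)\,\pi_A(\nu).$$

Thus $(\xi,b)$ sets the location of a step, and $\nu$ independently sets its direction.

Noiseless labels do not prevent this. Under (a), the vectors $\pi_A(\nu)$ span $\mathbb R^d$ (Lemma 1), so by oddness $-\xi$ is a positive combination of them. Take $b=0$ and let $\xi$ run over an orthonormal basis of $N$. For small $s$, we get a dataset that the origin fits perfectly, with $\langle V_S(x),x\rangle<0$ for every nonzero $x\in N$. Along $N$, descent moves away from the true parameter.

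### 3.2 Universality for least squares

When $\ell'$ varies continuously, a second effect appears. As a gradient grows, its projection slides toward the long axes, and its component along a short axis can shrink. Least squares makes full use of this.

**Theorem 2.** *For every $A\succ0$ and every subspace $N$, the following are equivalent.*

- *(a) $N$ contains no longest axis, and no two different axes of equal length.*
- *(b) The squared loss is universal along $N$.*
- *(c) Universality along $N$ holds when each record may use its own loss.*

So the absolute loss is universal along the fewest subspaces, and the squared loss along the most. A $k$-dimensional subspace meets the $i$th eigenspace in dimension at least $\max\{0,k+d_i-d\}$, with equality for generic subspaces. With $d_{\max}=\max_id_i$, the largest dimension along which universality holds is therefore

$$d-d_{\max}\quad\text{(absolute loss)},\qquad\min\{d-d_1,\;d-d_{\max}+1\}\quad\text{(squared loss)}.$$

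Both numbers are $0$ for a ball. Both are $d-1$ when the eigenvalues are distinct, as for the matrix $A_{jj}\propto j^2$ in the regression experiment of [ADF+21].

## 4 Trajectories of PASAN and PAGAN

We now pass from fields to algorithms. Fix $A$, a convex body $\mathcal X$, a batch size $n_b$ and privacy parameters $(\varepsilon,\delta)$. At step $k$, both methods of [ADF+21] sample $n_b$ records with replacement and average their clipped gradients to get $\tilde g^k$. They then set

$$\hat g^k=\tilde g^k+\sigma Z^k,\qquad x^{k+1}=\operatorname{proj}_{\mathcal X}\big(x^k-\alpha G_k^{-1}\hat g^k\big).$$

Here $Z^k\sim\mathcal N(0,A^{-1})$, $\sigma=\sqrt{\log(1/\delta)}/(n_b\varepsilon)$, the projection is in the norm $\|\cdot\|_{G_k}$, and

$$G_k=\Big(\sum_{i\le k}\|\hat g^i\|^2\Big)^{1/2}I\quad\text{(PASAN)},\qquad G_k=\operatorname{diag}\Big(\sum_{i\le k}\hat g^i\hat g^{i\top}\Big)^{1/2}\quad\text{(PAGAN)}.$$

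The number of steps is proportional to $n^2/n_b^2$. Replicating the dataset lengthens the run without changing the law of the iterates, so we study the infinite sequence.

Let $L$ be a translate of $N$, and let $v:L\to N$ be a Lipschitz field with flow $\Phi_t$. A compact set $\mathcal Y\subset L\cap\operatorname{int}\mathcal X$ is *trapping* if, for all $t>0$, $\Phi_t(\mathcal Y)$ lies in the interior of $\mathcal Y$ relative to $L$. The following theorem is proved in Appendix C.

**Theorem 3.** *Suppose that $N$ satisfies Theorem 1(a) and $\ell$ is any loss, or that $N$ satisfies Theorem 2(a) and $\ell$ is the squared loss. Fix either algorithm, a field $v$ with trapping set $\mathcal Y$, and $\tau,\eta>0$. There are a dataset $S$ and constants $c,\alpha_0>0$ with the following property. If $0<\alpha\le\alpha_0$ and $x^0\in\mathcal Y$, then with probability at least $1-\eta$ there are points $y_0=x^0,y_1,y_2,\ldots\in\mathcal Y$ such that*

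$$\|x^k-\Phi_{t_k-j\tau}(y_j)\|\le\eta\qquad\text{for all }j,k\text{ with }t_k:=c\alpha\sqrt k\in[j\tau,(j+1)\tau].$$

Suppose the axes have distinct lengths. For $d\ge3$, take $\mathcal Y$ to be an annulus around an attracting cycle. Then, with high probability, the iterates of private least squares circle forever. For $d\ge4$, they can follow a rescaled Lorenz system.

A symmetry explains why the regression experiment of [ADF+21] shows nothing of this kind. There the loss is absolute, $A$ is diagonal, $b$ is $\langle a,x^\star\rangle$ plus independent noise, and the law of $a$ is invariant under sign changes of coordinates. Put $z=x-x^\star$. Averaging the $j$th coordinate of a clipped gradient over the sign of $a_j$ gives

$$\tfrac12|\pi_A(a)_j|\,\big[\operatorname{sign}(R+|a_j|z_j)-\operatorname{sign}(R-|a_j|z_j)\big],$$

where $R$ is the rest of the residual. The population field $V$ thus satisfies $z_jV_j(x)\ge0$. Under any positive diagonal preconditioner, its flow moves no coordinate away from $x^\star$.

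## 5 Constraints for general convex losses

By Theorem 2, universality in regression always stops short of the full dimension. We finish by identifying what remains there when the losses are arbitrary.

Let $d\ge2$ and let $\mathcal X$ be a convex body. In this section a record is any smooth function $F$ that is convex on $\mathcal X$, and $V_S=\frac1n\sum_i\pi_A(\nabla F_i)$. Let $\mathcal K_A$ be the cone of attainable fields on $\mathcal X$. Let $\mathcal K_+$ be the cone of continuous fields on $\mathcal X$ whose divergence, as a distribution on $\operatorname{int}\mathcal X$, is nonnegative. The next theorem is proved in Appendix D.

**Theorem 4.**

1. *For every $A\succ0$, $\mathcal K_A\subset\mathcal K_+$.*
2. *For every $A\succ0$, $\mathcal K_A$ contains all continuous divergence-free fields. Hence membership in $\mathcal K_A$ depends only on the divergence.*
3. *If $d=2$, then $\mathcal K_A=\mathcal K_+$ for every $A$. In every dimension, $\mathcal K_+$ is the closure of the union of $\mathcal K_A$ over diagonal $A$.*

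In words, the flow $\dot x=-V_S(x)$ cannot expand volume, and nothing else is guaranteed for all ellipsoids. Part 2 includes $A=I$, and its proof uses only gradients arbitrarily close to $E_A$. For example, the Lorenz field has constant negative divergence. Its negative is therefore the gradient of a convex quadratic plus a divergence-free field, and ordinary norm clipping attains it in $\mathbb R^3$. For a single fixed ellipsoid and $d\ge3$, we do not determine which nonnegative divergences occur.

# Appendix

## A Intermediate results

### A.1 The projection of a ray

For $a\ne0$, put $\gamma_a(t)=\pi_A(ta)$ and $t_0=1/\|a\|_A$. By (1),

$$\gamma_a(t)=\sum_ic_i(t)Q_ia,\qquad c_i(t)=\frac t{1+\lambda\omega_i},$$

where $\lambda$ is the multiplier of $ta$. The functions $c_i$ are odd and continuous. Let $U$ be the span of the axes contained in $N$.

**Lemma 1.**

1. *The curve $\gamma_a$ is smooth away from $\pm t_0$ and has a limit $\gamma_a(\infty)$. Every $\lambda\ge0$ occurs for some $t>0$.*
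2. *The function $c_1$ is nondecreasing. If $a$ is the sum of an eigenvector for $\omega_1$ and an eigenvector for $\omega_i$ with $i>1$, then $c_i'$ takes both signs.*
3. *A vector is orthogonal to all $\gamma_a(t)$ if and only if it is orthogonal to all $Q_ia$. Consequently $\pi_A(N^\perp)^\perp=U$.*

*Proof.* On $[0,t_0]$ we have $c_i(t)=t$. The map $\lambda\mapsto t=1/\|D_\lambda a\|_A$ is a smooth bijection from $[0,\infty)$ to $[t_0,\infty)$ with positive derivative. On this range,

$$c_i(t)^{-2}=\sum_j\omega_j\|Q_ja\|^2\Big(\frac{1+\lambda\omega_i}{1+\lambda\omega_j}\Big)^2.$$

Each ratio has a positive limit, and its derivative in $\lambda$ has the sign of $\omega_i-\omega_j$. This gives parts 1 and 2.

The functions $\lambda\mapsto1/(1+\lambda\omega_i)$ are linearly independent, which gives the first claim of part 3. It follows that $y\perp\pi_A(N^\perp)$ exactly when $Q_iy\in N$ for every $i$, that is, when $y\in U$. ∎

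### A.2 Smoothing and separation

Let $\pi$ be any clipping rule and $\ell$ any loss. For a smooth, compactly supported probability density $\varphi$ on $\mathbb R$, define

$$\Gamma_\varphi(t,a)=\int\pi(\ell'(r)a)\,\varphi(t-r)\,dr.$$

Each derivative $\partial_t^m\Gamma_\varphi$ is bounded, jointly continuous and odd in $a$. Let $\mathcal R$ be the convex cone generated by the fields $x\mapsto\Gamma_\varphi(\langle a,x\rangle+t,a)$, over all $\varphi$, $a$ and $t$. Its members are bounded and Lipschitz on $\mathbb R^d$.

**Lemma 2.** *Every field in $\mathcal R$ is attainable on every compact set.*

*Proof.* Let $r_i$ be an $(i-\frac12)/n$ quantile of $\varphi$. The empirical measure of $r_1,\dots,r_n$ agrees with $\varphi$ to within $1/n$ on every interval, including single points. The function $h(r)=\pi(\ell'(r)a)$ is a continuous function of a monotone one, so on compact intervals it is a uniform limit of step functions. Hence $\frac1n\sum_ih(\cdot-r_i)\to h*\varphi$ uniformly on compact sets. Use the records $(a,r_i-t)$. ∎

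An *obstruction* is a nonzero finite $\mathbb R^d$-valued measure $\mu$, with compact support in $N$, such that $\int\langle u,d\mu\rangle\ge0$ for all $u\in\mathcal R$. Suppose there is none. By the Hahn–Banach and Riesz theorems, $\mathcal R$ is then dense in $C(\mathcal Y,\mathbb R^d)$ for every compact $\mathcal Y\subset N$. By Lemma 2, $\ell$ is universal along $N$.

For an obstruction, define $\mu_m(\xi)=\int\langle\xi,x\rangle^m\,d\mu(x)\in\mathbb R^d$. Powers of linear forms span the polynomials, so some $\mu_m$ is not identically zero. The least such $m$ is the *order* of $\mu$. For this $m$, if $a_s\to a$ as $s\downarrow0$, Taylor expansion in the first argument gives

$$\lim_{s\downarrow0}\frac{m!}{s^m}\int\big\langle\Gamma_\varphi(s\langle\xi,x\rangle+t,a_s),d\mu(x)\big\rangle=\big\langle\partial_t^m\Gamma_\varphi(t,a),\mu_m(\xi)\big\rangle.\tag{2}$$

**Lemma 3.** *If $\mu$ is an obstruction of order $m$, then $\mu_m(\xi)\perp\pi(N^\perp)$ for every $\xi\in\mathbb R^d$.*

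*Proof.* Since $\mu_m(\xi)=\mu_m(P\xi)$, we may assume $\xi\in N$. Put $y=\mu_m(\xi)$, fix $\nu\in N^\perp$, and take $a_s=s\xi\pm\nu$. On $N$ we have $\langle a_s,x\rangle=s\langle\xi,x\rangle$, so the integral in (2) is nonnegative. Using both signs and oddness, we get $\langle\partial_t^m\Gamma_\varphi(t,\nu),y\rangle=0$ for all $t$. Thus $\langle\Gamma_\varphi(\cdot,\nu),y\rangle$ is a bounded polynomial, hence a constant.

Since $\ell$ is not affine, $\ell'$ takes different values $p,q$ at two points of continuity. Order them so that $|p|\le|q|$. Letting $\varphi$ concentrate at $0$ gives $\langle\pi(p\nu),y\rangle=\langle\pi(q\nu),y\rangle$ for every $\nu\in N^\perp$.

The function $\psi(\nu)=\langle\pi(\nu),y\rangle$ therefore satisfies $\psi(\nu)=\psi(\theta\nu)$ on $N^\perp$, where $\theta=p/q\in[-1,1)$. If $\theta=-1$, oddness gives $\psi=0$. Otherwise, iteration and continuity give $\psi(\nu)=\psi(0)=0$. ∎

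## B Proofs of Section 3

### B.1 Proof of Proposition 1

If $\pi(N^\perp)$ spans $\mathbb R^d$, Lemma 3 rules out an obstruction of any order. This proves part 1.

For part 2, fix $g$ and a nonzero $\xi\perp g$, and let $N=\mathbb R\xi$. If all clipped fields are monotone, then $\mu=\xi(\delta_\xi-\delta_0)$ is an obstruction of order $1$, with $\mu_1(\xi)=\|\xi\|^2\xi$. Lemma 3 gives $\xi\perp\pi(g)$. Since $\xi\perp g$ was arbitrary, $\pi(g)\in\mathbb Rg$. ∎

### B.2 Proof of Theorem 1

Condition (a) says that $U=\{0\}$. By Lemma 1(3) and Proposition 1, it implies (b), and (b) implies (c).

Suppose $N$ contains an eigenvector $e$ with eigenvalue $\omega_i$. For the absolute loss, the inner product of $e$ with one record's field at $x+se$ is

$$\operatorname{sign}\big(\langle a,x\rangle-b+s\langle a,e\rangle\big)\,\frac{\langle a,e\rangle}{1+\lambda\omega_i},$$

where $\lambda$ depends only on $a$. This is nondecreasing in $s$. The property passes to positive combinations and limits, so the field $u(x)=-x$ is not attainable on a segment parallel to $e$. Thus (c) implies (a). ∎

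### B.3 Proof of Theorem 2

Clearly (b) implies (c).

**(c) implies (a).** Suppose $e\in N$ spans a longest axis. For any loss, the inner product of $e$ with one record's field at $x+se$ is

$$c_1\big(\ell'(\langle a,x\rangle-b+s\langle a,e\rangle)\big)\,\langle a,e\rangle.$$

By Lemma 1(2), this is nondecreasing in $s$, so again $-x$ is not attainable.

Suppose instead that $N$ contains a plane $E$ inside the $i$th eigenspace. The component of one record's field in $E$ is $h(\langle a,x\rangle)P_Ea$, where $h(r)=c_i(\ell'(r-b))$ and $P_E$ projects onto $E$. Its circulation around a circle in $E$ is $\oint h(\langle a,x\rangle)\,d\langle a,x\rangle=0$. So a rotation field on $E$ is not attainable.

**(a) implies (b).** Let $\ell(r)=r^2/2$, so that $\Gamma_\varphi(\cdot,a)=\gamma_a*\varphi$. Suppose $\mu$ is an obstruction of order $m$. For $s>0$, the record $(\sqrt s\,a,-t/\sqrt s)$ has the field $\gamma_a(s\langle a,x\rangle+t)$. This field is a locally uniform limit of members of $\mathcal R$, so

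$$J(s,t,a):=\int\big\langle\gamma_a(s\langle a,x\rangle+t),d\mu(x)\big\rangle\ge0.$$

By (a), $U$ has an orthonormal basis of eigenvectors $e_1,\dots,e_p$ whose eigenvalues $\beta_1,\dots,\beta_p$ are distinct and larger than $\omega_1$. Let $e_0$ be a unit eigenvector for $\omega_1$. Then $e_0\perp U$.

*Step 1: $m\ge1$.* Letting $s\to0$ gives $\langle g,\mu_0\rangle\ge0$ for all $g\in E_A$. Hence $\mu_0=0$.

*Step 2: $m\ge2$.* Write $\mu_1(a)=Ma$ and suppose $M\ne0$. By Lemmas 3 and 1(3), the range of $M$ lies in $U$. Dividing $J$ by $s$ and letting $s\to0$ gives

$$\langle\gamma_a'(t),Ma\rangle\ge0\qquad(t\ne\pm t_0).\tag{3}$$

Integrating from $0$ shows that $\langle D_\lambda a,Ma\rangle\ge0$ for all $a$ and all $\lambda\ge0$. Equivalently,

$$D_\lambda M+M^\top D_\lambda\succeq0.\tag{4}$$

At $\lambda=0$, this quadratic form vanishes on $U^\perp$, so $M+M^\top$ annihilates $U^\perp$. The matrix $M^\top$ annihilates $U^\perp$ too, and hence so does $M$. Thus $M$ is determined by the entries $M_{ij}=\langle e_i,Me_j\rangle$ with $1\le i,j\le p$.

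Take $a=e_0+e_j$ in (3). The left side is $M_{jj}\langle\gamma_a'(t),e_j\rangle$, and its second factor takes both signs by Lemma 1(2). So $M_{jj}=0$. The positive semidefinite matrix in (4) therefore has zero trace and vanishes, which means

$$\frac{M_{ij}}{1+\lambda\beta_i}+\frac{M_{ji}}{1+\lambda\beta_j}=0\qquad\text{for all }\lambda\ge0.$$

The $\beta_i$ are distinct, so $M=0$, a contradiction.

*Step 3: $J$ vanishes.* As $R\to\infty$,

$$\int_{-R}^R[\gamma_a(t+r)-\gamma_a(t)]\,dt\to2r\,\gamma_a(\infty),$$

uniformly for bounded $r$. Since $\mu_0=0$ and $\mu_1\equiv0$, it follows that $\int J\,dt=2s\langle\gamma_a(\infty),\mu_1(a)\rangle=0$. As $J$ is continuous and nonnegative, $J\equiv0$.

*Step 4: conclusion.* Convolve $J$ with $\varphi$ in $t$, and apply (2) with $\xi=a_s=a$. Then $\langle\gamma_a*\varphi,\mu_m(a)\rangle$ is a bounded polynomial, hence a constant. Letting $\varphi$ concentrate and using $\gamma_a(0)=0$, we get $\mu_m(a)\perp\gamma_a(t)$ for all $t$. By Lemma 1(3), $\mu_m(a)\perp Q_ia$ for all $i$.

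Lemma 3 also gives $\mu_m(a)\in U$. Because the $\beta_j$ are distinct, these two facts imply

$$\langle\mu_m(a),e_j\rangle\,\langle a,e_j\rangle=0\qquad\text{for all }a\text{ and all }1\le j\le p.$$

Each polynomial $\langle\mu_m(\cdot),e_j\rangle$ therefore vanishes. So $\mu_m\equiv0$, contrary to the definition of $m$. ∎

## C Proof of Theorem 3

Translate so that $L=N$. Decrease $\eta$ so that $\mathcal X$ contains the $\eta$-neighborhood of $\mathcal Y$, and $\mathcal Y$ contains the $\eta$-neighborhood of $\Phi_\tau(\mathcal Y)$ within $N$. Set $H=\sigma(\operatorname{tr}A^{-1})^{1/2}I$ for PASAN and $H=\sigma\operatorname{diag}(A^{-1})^{1/2}$ for PAGAN.

**Step 1: an attainable field that attracts to $N$.** Let $h=\ell'*\varphi$ and choose $t$ with $h'(t)>0$. For a unit vector $\nu\in N^\perp$ and small $s$, no clipping occurs on $\mathcal X$ in the sum

$$\Gamma_\varphi(t+s\langle\nu,x\rangle,s\nu)+\Gamma_\varphi(t-s\langle\nu,x\rangle,-s\nu)=2s^2h'(t)\langle\nu,x\rangle\nu+O(s^3).$$

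Summing over an orthonormal basis of $N^\perp$ shows that $x\mapsto P^\perp x$ is attainable on $\mathcal X$.

Appendix B shows that no obstruction exists. So for any $\theta>0$ there is $W_0\in\mathcal R$ with $\|W_0+Hv\|\le\theta$ on $P\mathcal X$. Let $W(x)=W_0(x)+\Lambda P^\perp x$, where $\Lambda\ge\operatorname{Lip}(W_0)^2$. This field is Lipschitz and attainable on $\mathcal X$.

**Step 2: its flow.** Let $\dot z=-H^{-1}W(z)$, with $\|z(0)-y\|\le\theta$ for some $y\in\mathcal Y$. Put $\Delta=z-\Phi_t(y)$ and $w=P^\perp z=P^\perp\Delta$. While $z\in\mathcal X$,

$$\begin{aligned}\tfrac12\tfrac d{dt}\|\Delta\|_H^2&\le\|\Delta\|\big(\operatorname{Lip}(W_0)\|w\|+\theta+\|H\|\operatorname{Lip}(v)\|\Delta\|\big)-\Lambda\|w\|^2\\&\le\big(1+\|H\|\operatorname{Lip}(v)\big)\|\Delta\|^2+\theta\|\Delta\|.\end{aligned}$$

Gronwall's inequality gives $\|\Delta\|\le C\theta$ on $[0,\tau]$, where $C$ depends only on $H$, $v$ and $\tau$. Choose $\theta$ with $(C+1)\theta\le\eta/2$, so that $z$ stays in $\mathcal X$. We also have

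$$\tfrac12\tfrac d{dt}\|w\|^2\le\|H^{-1}\|\sup\|W_0\|\,\|w\|-\Lambda\|w\|^2/\|H\|.$$

By increasing $\Lambda$, we can therefore ensure $\|w(\tau)\|\le\theta/2$.

**Step 3: perturbed paths.** By Gronwall's inequality, there is $\kappa>0$ with the following property. As long as a path satisfies

$$\Big\|x(t)-x(j\tau)+\int_{j\tau}^tH^{-1}W(x(r))\,dr\Big\|\le\kappa\tag{5}$$

in the window $[j\tau,(j+1)\tau]$, it stays within $\theta/2$ of the solution $z$ started at $x(j\tau)$.

Suppose $x(j\tau)$ is within $\theta$ of $\mathcal Y$, and let $y_j$ be a nearest point of $\mathcal Y$. By Step 2, the path stays within $\eta/2$ of $\Phi_{t-j\tau}(y_j)$ during the window. At the end of the window, $Px\in\mathcal Y$ and $\|P^\perp x\|\le\theta$, so the argument repeats. It thus suffices to prove (5) in all windows.

**Step 4: the dataset and the stepsizes.** Choose $S_0$ and $c_0$ with $\|H^{-1}(c_0V_{S_0}-W)\|\le\kappa/(4\tau)$ on $\mathcal X$. Form $S$ by adding records $(0,0)$ until $S_0$ makes up a small fraction $q$ of the data. Then $V_S=qV_{S_0}$.

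Put $c=2q/c_0$, let $x(t)=x^k$ on $[t_k,t_{k+1})$, and let $\zeta^k=\hat g^k-V_S(x^k)$. Before projection, the $k$th step has length at most $\alpha\sqrt d$ and equals

$$-(t_{k+1}-t_k)\,R_k\,c_0V_{S_0}(x^k)-\alpha G_k^{-1}\zeta^k,\qquad R_k=\tfrac12\big(\sqrt k+\sqrt{k+1}\big)G_k^{-1}.\tag{6}$$

Let $\rho=\sup\|\pi_A\|$, and let $B_k$ count the batches up to step $k$ that meet $S_0$. Let $G_k^0$ be the matrix $G_k$ computed from the noise vectors $\sigma Z^i$ alone. The triangle inequality gives $\|G_k-G_k^0\|\le\rho\sqrt{B_k}$. Almost surely, $G_k^0/\sqrt k\to H$ and $\lim B_k/k\le n_bq$.

Neither $G_k^0$ nor $B_k$ depends on $\alpha$ or $x^0$. So once $q$ is small enough, there are constants $k_0$ and $C'$, independent of $\alpha$ and $x^0$, such that with probability at least $1-\eta/2$,

$$\|R_k-H^{-1}\|\le\frac\kappa{4\tau c_0\rho}\quad\text{and}\quad\|G_{k-1}^{-1}\|\le\frac{C'}{\sqrt k}\qquad\text{for all }k\ge k_0.\tag{7}$$

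From here on, implied constants do not depend on $\alpha$, $x^0$, $j$ or $k$. The first $k_0$ steps and the rounding at the ends of a window contribute $O(\alpha)$ to (5). On the event (7), the remaining drift terms in (6) contribute at most $\kappa/2+O(\alpha)$.

**Step 5: the noise.** For $k\ge k_0$, write

$$\alpha G_k^{-1}\zeta^k=\alpha G_{k-1}^{-1}\zeta^k+\alpha(G_k^{-1}-G_{k-1}^{-1})\zeta^k.$$

On the event (7), the second terms have total norm at most $\alpha C'^3\sum_{k\ge k_0}k^{-3/2}\|\hat g^k\|^2\|\zeta^k\|$. This sum has expectation $O(\alpha)$, so it exceeds $\kappa/8$ with probability $O(\alpha)$.

Multiply each first term by the indicator of $\|G_{k-1}^{-1}\|\le C'/\sqrt k$, which changes nothing on (7). The resulting terms are martingale differences, conditionally sub-Gaussian with variance proxy $O(\alpha^2/k)$. The sum of $1/k$ over window $j$ is $O(\log(1/\alpha))$ for $j=0$ and $O(1/j)$ for $j\ge1$. By the maximal inequality, applied to each coordinate, the probability that a partial sum in some window exceeds $\kappa/8$ in norm is at most

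$$2d\exp\Big(-\frac{\Omega(1)}{\alpha^2\log(1/\alpha)}\Big)+2d\sum_{j\ge1}\exp\Big(-\frac{\Omega(j)}{\alpha^2}\Big).$$

This tends to $0$ with $\alpha$.

For small $\alpha$, with probability at least $1-\eta$, (5) therefore holds until the projection onto $\mathcal X$ first acts. Up to that time, the iterates are within $\eta/2$ of $\mathcal Y$, and each step has length at most $\alpha\sqrt d<\eta/2$. So the projection never acts, and Step 3 completes the proof. ∎

## D Proofs of Section 5

The construction rests on the following lemma.

**Lemma 4.** *Let $\nu$ be a unit vector and $\Pi=I-\nu\nu^\top$. If $\phi$ is smooth and $\Pi\nabla^2\phi\,\Pi\succeq0$ on $\mathcal X$, then $\Pi\nabla\phi\in\mathcal K_A$.*

*Proof.* Since $\mathcal K_A$ is closed, we may add a small multiple of $\|x\|^2$ and assume that $\nabla^2\phi$ is positive definite on $\nu^\perp$. By the Schur complement criterion and compactness, adding a large multiple of $\langle\nu,x\rangle^2$ makes $\phi$ convex on $\mathcal X$. Adding a large multiple of $\langle\nu,x\rangle$ then makes $\langle\nu,\nabla\phi\rangle\ge0$ there. The last two changes do not affect $\Pi\nabla\phi$.

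Let $p\in\partial E_A$ have outer normal $\nu$, and let $g$ range over a bounded set with $\langle g,\nu\rangle\ge0$. For small $s>0$ there is a boundary point $p'=p+s\Pi g+O(s^2)$, with unit outer normal $\nu'=\nu+O(s)$. The point $p'+s\langle g,\nu\rangle\nu'$ projects to $p'$ and lies within $O(s^2)$ of $p+sg$. Since $\pi_A$ is $1$-Lipschitz,

$$\pi_A(p+sg)=p+s\Pi g+O(s^2).$$

The clipped gradients of the two convex functions $\langle p,x\rangle+s\phi(x)$ and $-\langle p,x\rangle$ therefore sum to $s\Pi\nabla\phi+O(s^2)$. Divide by $s$ and let $s\to0$. ∎

### D.1 Proof of Theorem 4

Translate so that $0\in\operatorname{int}\mathcal X$.

**Part 1.** Projection onto a convex set is monotone, and so is any mollification $\bar\pi$ of $\pi_A$. The Jacobian $D\bar\pi$ thus has positive semidefinite symmetric part, which gives

$$\operatorname{div}\bar\pi(\nabla F)=\operatorname{tr}\big(D\bar\pi(\nabla F)\,\nabla^2F\big)\ge0.$$

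Nonnegativity of the divergence passes to positive combinations and uniform limits.

**Part 2.** Let $u$ be continuous and divergence-free. After replacing it by $u((1-s)x)$ and mollifying, we may assume that it is smooth and divergence-free near $\mathcal X$. Approximate it in $C^1(\mathcal X)$ by a polynomial field $p$. The polynomial field

$$x\int_0^1r^{d-1}(\operatorname{div}p)(rx)\,dr$$

is small on $\mathcal X$ and has divergence $\operatorname{div}p$. Subtracting it reduces the problem to divergence-free polynomial fields, and then to homogeneous ones.

Let $p$ be such a field, of degree $m$, and let $e_1,\dots,e_d$ be the standard basis. Euler's identity gives

$$p=\sum_{i<j}(e_i\partial_j-e_j\partial_i)\psi_{ij},\qquad\psi_{ij}=\frac{p_ix_j-p_jx_i}{d+m-1}.$$

Write each $\psi_{ij}$ as a linear combination of powers $\langle\nu,x\rangle^{m+1}$ with $\|\nu\|=1$. This expresses $p$ as a sum of shears $w\langle\nu,x\rangle^m$ with $w\perp\nu$. Each shear equals $\Pi\nabla\phi$ for $\phi=\langle w,x\rangle\langle\nu,x\rangle^m$, which satisfies $\Pi\nabla^2\phi\,\Pi=0$. By Lemma 4, $p\in\mathcal K_A$.

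**Part 3.** Let $u\in\mathcal K_+$. Dilate and mollify as above, add a small multiple of $x$, and approximate in $C^1$. We may then assume that $u$ is a polynomial field with $\operatorname{div}u>0$ on $\mathcal X$. Choose a polynomial $\phi$ with $\partial_1^2\phi=\operatorname{div}u$. By part 2, $u-e_1\partial_1\phi$ belongs to every $\mathcal K_A$. It remains to treat $e_1\partial_1\phi$.

If $d=2$, Lemma 4 with $\nu=e_2$ gives $e_1\partial_1\phi\in\mathcal K_A$.

For general $d$, add a large multiple of $\sum_{j\ge2}x_j^2$ to make $\phi$ convex on $\mathcal X$, and choose $s>0$ with $s|\partial_1\phi|\le1$ there. Let $A=\operatorname{diag}(1,R,\dots,R)$. As $R\to\infty$, $E_A$ converges in Hausdorff distance to the segment $[-e_1,e_1]$, so the corresponding projections converge uniformly on bounded sets. The fields $s^{-1}\pi_A(s\nabla\phi)\in\mathcal K_A$ therefore converge uniformly on $\mathcal X$ to $e_1\partial_1\phi$. Part 1 gives the reverse inclusion. ∎
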